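# The Simple Domino Parity Polytope: Random 2-Factors That Can Be Shortcut at Any One Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2006, Fleischer, Letchford and Lodi showed that the simple domino parity inequalities for the symmetric traveling salesman problem can be separated in polynomial time over the subtour polytope. This class emerged as what an algorithm designed for simple combs actually separates. We ask what polytope it defines.

We prove that a point lies in the subtour polytope and satisfies all simple domino parity inequalities if and only if it is the mean of a random 2-factor with the following property: after any one vertex is shortcut, the mean lies in the subtour polytope of the remaining vertices. For a rational point of this kind, with $n$ vertices and $m$ positive edges, such a distribution on at most $3m-n$ 2-factors can be found in polynomial time. We also obtain a min-max formula for the simple domino parity bound whose subproblem is one weighted 2-factor problem. In contrast, membership is NP-hard for every relaxation that is at least as strong as the one obtained by shortcutting up to two vertices.

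## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n\ge5$ vertices. A *2-factor* is an edge set that meets every vertex twice, and a *tour* is a connected 2-factor. The symmetric traveling salesman problem (STSP) asks for a cheapest tour. We identify edge sets with their incidence vectors and write $\mathrm{STSP}(V)$ for the convex hull of the tours.

Let $E(S)$ be the set of edges inside $S$, let $\delta(S)$ be the set of edges leaving $S$, and let $E(S:T)$ be the set of edges between disjoint sets $S$ and $T$. We write $x(D)=\sum_{e\in D}x_e$ and abbreviate $x(E(S:T))$ to $x(S:T)$. The *subtour polytope* $\mathrm{SP}(V)$ is defined by

$$x(\delta(v))=2\qquad \forall v\in V, \tag{1}$$

$$x(\delta(S))\ge2\qquad \forall\, \emptyset\ne S\subsetneq V, \tag{2}$$

$$x_e\ge0\qquad \forall e\in E. \tag{3}$$

We use the same definition on any set of at least three vertices. The constraints imply $x_e\le1$.

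Much work has gone into strengthening this relaxation with comb inequalities and their relatives. Padberg and Rao separate the 2-matching inequalities [19]; Fleischer and Tardos find maximally violated combs in planar support graphs [9]; Letchford separates the larger class of domino parity (DP) inequalities in planar support graphs [15]; and Fleischer, Letchford and Lodi, building on [16], separate the *simple* DP inequalities in all support graphs [8]. Finet and Drouin-Touchette recently proved that separating general combs is NP-hard [7].

The first two relaxations in this line can be understood without listing their inequalities. Points of the subtour polytope are the means of random 1-trees with expected degree two at each vertex [13]. Such a point satisfies the 2-matching inequalities exactly when it is also the mean of a random 2-factor [6].

We know of no such description for the simple DP inequalities, and their history does not suggest one. The algorithm of [16] was meant to separate simple combs. The larger class was isolated in [8], together with a point that violates one of its members and no comb inequality. In this paper we show that the class has an exact description of the same kind.

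### 1.1 Simple Domino Parity Inequalities

A *simple tooth* is a pair $(i,S)$ with *root* $i\in V$ and *body* $\emptyset\ne S\subsetneq V-i$. Teeth are simple unless we say otherwise. When the root is clear, we write $S'=V-i-S$. The *tooth inequality*

$$2x(E(S))+x(i:S)\le2|S|-1$$

is the sum of the subtour constraints $x(E(W))\le|W|-1$ for $W=S$ and $W=S\cup\{i\}$. Under (1), its slack is

$$s(i,S)=x(S:S')-1.$$

Thus $s(i,S)=s(i,S')$ and $s(i,\{j\})=1-x_{ij}$, and all slacks are nonnegative on $\mathrm{SP}(V)$.

Choose a set $H\subseteq V$ and an odd number of teeth $(i_1,S_1),\dots,(i_t,S_t)$, and put

$$D=\delta(H)\,\triangle\,E(i_1:S_1)\,\triangle\cdots\triangle\,E(i_t:S_t).$$

Add the degree constraints of $H$, the $t$ tooth inequalities, and $-x_e\le0$ for $e\in D$. The sum has even coefficients and an odd right-hand side, which may therefore be lowered by one. The resulting $\{0,\frac12\}$-cut [1] is a *simple DP inequality*. Under (1) it reads

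$$x(D)+\sum_{k=1}^t s(i_k,S_k)\ \ge\ 1. \tag{4}$$

Let $\mathrm{SDP}(V)$ be the set of points of $\mathrm{SP}(V)$ that satisfy all these inequalities. Such points also satisfy (4) when teeth are repeated, since deleting two copies of a tooth preserves $D$ and does not increase the left-hand side.

### 1.2 Shortcuts

For a 2-factor $F$ and a set $R\subseteq V$, the *shortcut* $F/R$ is obtained by following each cycle of $F$ and skipping the vertices of $R$. A cycle left with two vertices becomes a doubled edge, and a cycle left with fewer contributes no edges. We regard $F/R$ as a vector of edge multiplicities on $V-R$, and write $F/i$ for $F/\{i\}$.

For $0\le k\le n-3$, let $\mathrm{SH}_k(V)$ be the set of means $\mathbb E[F]$ of random 2-factors $F$ such that

$$\mathbb E[F/R]\in \mathrm{SP}(V-R)\qquad\text{for all } R\subseteq V \text{ with } |R|\le k.$$

One distribution must work for all $R$. The condition concerns means only, so the individual 2-factors may be disconnected.

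Shortcuts of tours are tours, so each $\mathrm{SH}_k(V)$ contains $\mathrm{STSP}(V)$. By [6], $\mathrm{SH}_0(V)$ is described by (1)–(3) and the 2-matching inequalities. A distribution for $\mathrm{SH}_k(V)$ never uses a cycle on at most $k+1$ vertices, since skipping all but one of them would leave a vertex of expected degree less than two. Hence the sequence reaches $\mathrm{STSP}(V)$ by $k=\lfloor n/2\rfloor-1$.

### 1.3 Our results

Our main result, Theorem 3.1, is that

$$\mathrm{SDP}(V)=\mathrm{SH}_1(V).$$

So the simple DP inequalities are exactly what is gained by asking a decomposition into 2-factors to survive the shortcutting of one vertex. By the example in [8], comb inequalities alone would not suffice.

We derive a min-max formula for the simple DP bound, analogous to that of Held and Karp, in which no parity inequality appears (Theorem 3.7). For rational points we construct the decomposition in polynomial time, using the ellipsoid method (Theorem 3.8). Finally, we show that membership is NP-hard for every set between $\mathrm{STSP}(V)$ and $\mathrm{SH}_2(V)$ (Theorem 3.9).

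The closest earlier results are two classical theorems. Edmonds' theorem [6] says when a point is the mean of a random 2-factor. Lovász's splitting-off theorem [18] implies that, at any vertex of a subtour point, the edges can be fractionally paired and shortcut without violating a subtour constraint. Carr's cycle-shrink relaxation [2] removes the vertices one by one in this manner, and yields the subtour polytope again. Theorem 3.1 says when such pairings, at all $n$ vertices, can come from a single random 2-factor.

Another way to strengthen the 2-factor relaxation is to forbid short cycles in each 2-factor [5, 22]. In that direction, Hartvigsen and Li [12] describe the triangle-free 2-matchings of subcubic graphs using comb-type inequalities. Our theorem places no restriction on the support graph or on the size of the bodies.

Section 2 gives two examples. Section 3 states the results and reduces the main theorem to the case of laminar teeth, which is treated in Section 4. Section 5 contains the hardness proof. The remaining proofs are in the Appendix.

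## 2 Not all decompositions into 2-factors can be shortcut

Let $C$ be the tour $(1,2,\dots,7)$, let $F$ consist of the cycles $(1,4,5)$ and $(2,3,6,7)$, and let $x=\frac12(C+F)$. The only cut that $F$ does not cross is the one between its two cycles, and $C$ crosses it four times. Hence $x\in\mathrm{SH}_0$.

Shortcutting vertex 1 doubles the edge $45$ in $F$. This edge then has mean $\frac32$, which violates a subtour constraint. No other decomposition of $x$ does better: with $H=\{1,2,7\}$ and the teeth $(1,\{4,5\})$, $(2,\{3\})$, $(7,\{6\})$, the left-hand side of (4) is zero, so Lemma 3.3 below gives $x\notin\mathrm{SH}_1$.

Now let $C=(0,1,\dots,7)$, and let $F$ consist of $(0,1,4,5)$ and $(2,3,6,7)$. For every $i$, the tour $C/i$ still crosses four times between the two cycles of $F/i$. Hence $\frac12(C+F)\in\mathrm{SH}_1$, and these two 2-factors certify all simple DP inequalities at once. The point is nevertheless outside the STSP polytope. It violates the comb with handle $\{0,1,2,7\}$ and teeth $\{0,1,4,5\}$, $\{2,3\}$, $\{6,7\}$, the first of which is not simple.

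## 3 Decomposition of points in the simple DP polytope

**Theorem 3.1** *For $n\ge5$, we have $\mathrm{SDP}(V)=\mathrm{SH}_1(V)$. That is, $x$ satisfies (1)–(3) and all simple DP inequalities if and only if there is a random 2-factor $F$ with $\mathbb E[F]=x$ and $\mathbb E[F/i]\in\mathrm{SP}(V-i)$ for every $i\in V$.*

### 3.1 Split Teeth

A 2-factor $F$ *splits* the tooth $(i,S)$ if exactly one of the two neighbors of $i$ in $F$ lies in $S$. Let $\varphi_F(i,S)$ be 1 in this case and 0 otherwise. Given $x$, the *demand* of the tooth is

$$r(i,S)=1-s(i,S)=2-x(S:S').$$

**Lemma 3.2** *Let $F$ be a random 2-factor with mean $x$. Then $\mathbb E[F/i]\in\mathrm{SP}(V-i)$ for all $i$ if and only if*

$$\Pr[F\text{ splits }(i,S)]\ \ge\ r(i,S)\qquad\text{for every tooth }(i,S). \tag{5}$$

*In this case $x\in\mathrm{SP}(V)$, and hence $x\in\mathrm{SH}_1(V)$.*

**Proof:** The vector $F/i$ always satisfies the degree and nonnegativity constraints on $V-i$. It also satisfies

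$$(F/i)(S:S')=F(S:S')+\varphi_F(i,S).$$

Taking expectations gives the equivalence.

For the last statement, let $1\le|S|\le n-2$ and choose $i\notin S$. Then

$$F(\delta(S))=F(S:S')+F(i:S)\ge(F/i)(S:S'),$$

so $x(\delta(S))\ge2$. For $|S|=n-1$, constraint (2) follows from (1). ∎

The teeth of positive demand are the light and heavy teeth of [8, 16]. The light ones are those that must be split with probability greater than $\frac12$. From this viewpoint, (4) is a union bound.

**Lemma 3.3** $\mathrm{SH}_1(V)\subseteq\mathrm{SDP}(V)$.

**Proof:** Fix an inequality (4). A 2-factor meets $\delta(H)$ in an even number of edges. If it splits all $t$ teeth, it meets each $E(i_k:S_k)$ exactly once, and so it meets $D$ in an odd number of edges. Thus every 2-factor uses an edge of $D$ or fails to split one of the teeth. Under (5), the probabilities of these events sum to at most the left-hand side of (4). ∎

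### 3.2 Laminar Sets of Teeth

Call a set $\mathcal L$ of teeth *laminar* if any two bodies with the same root are nested or disjoint. Bodies with different roots may intersect arbitrarily. A laminar set has $O(n^2)$ members. The next theorem is proved in Section 4.

**Theorem 3.4** *Let $\mathcal L$ be a laminar set of teeth.*

*(a) Every $x\in\mathrm{SDP}(V)$ is the mean of a random 2-factor that splits each $(i,S)\in\mathcal L$ with probability at least $r(i,S)$.*

*(b) For $\pi\in\mathbb R^E$ and $y\in\mathbb R^{\mathcal L}_{\ge0}$, a 2-factor maximizing $\pi\cdot F+y\cdot\varphi_F$ can be found by one weighted 2-factor computation in a multigraph with $n+2|\mathcal L|$ vertices.*

Heavy teeth with a common root need not be laminar, and part (a) gives a different distribution for each $\mathcal L$. To obtain one distribution for all teeth, we uncross dual multipliers. The technique is standard for subtour constraints; see, for example, [4].

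For each root $i$, fix a vertex $\rho_i\ne i$, and let $\mathcal A$ be the set of teeth $(i,S)$ with $\rho_i\notin S$. Since $r$ and $\varphi_F$ are unchanged when $S$ is replaced by $S'$, it suffices to consider teeth in $\mathcal A$.

For distinct $a,b\in V-i$, let $\sigma_{ab}(S)$ be 1 if $S$ contains exactly one of $a,b$, and 0 otherwise. Say that two teeth $(i,S),(i,T)\in\mathcal A$ *cross* if $S\cap T$, $S-T$ and $T-S$ are all nonempty. In that case $(i,S\cap T)$ and $(i,S\cup T)$ belong to $\mathcal A$, and

$$\sigma_{ab}(S\cap T)+\sigma_{ab}(S\cup T)\ \le\ \sigma_{ab}(S)+\sigma_{ab}(T), \tag{6}$$

with strict inequality when $a\in S-T$ and $b\in T-S$. Summing (6) over all pairs with weights $x_{ab}\ge0$ gives

$$r(i,S\cap T)+r(i,S\cup T)\ \ge\ r(i,S)+r(i,T). \tag{7}$$

An *uncrossing step* on $y\in\mathbb R^{\mathcal A}_{\ge0}$ takes two crossing teeth $(i,S),(i,T)$ in the support of $y$. It subtracts the smaller of their values from both, and adds that amount to $(i,S\cap T)$ and to $(i,S\cup T)$. Summing (6) with unit weights shows that the step strictly decreases

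$$\Omega(y)=\sum_{(i,S)}y(i,S)\,|S|\,|S'|.$$

Consequently, *a nonempty compact set of vectors that is closed under uncrossing steps contains a vector with laminar support*, namely any minimizer of $\Omega$.

For $x\in\mathrm{SP}(V)$, let $\mathcal T\subseteq\mathcal A$ be the set of teeth with positive demand. It has size $O(n^3)$ and can be listed in polynomial time [8, 16]. We need this fact only for running times.

**Lemma 3.5** *Let $x\in\mathrm{SP}(V)$. For every $y\in\mathbb R^{\mathcal T}_{\ge0}$ there is $\hat y\in\mathbb R^{\mathcal T}_{\ge0}$ with laminar support such that $\hat y\cdot r\ge y\cdot r$, and $\hat y\cdot\varphi_F\le y\cdot\varphi_F$ for every 2-factor $F$. For rational data, $\hat y$ can be found in polynomial time.*

**Proof:** Minimize $\Omega(\hat y)$ over $\hat y\in\mathbb R^{\mathcal T}_{\ge0}$, subject to $\hat y\cdot r\ge y\cdot r$ and

$$\sum_S\hat y(i,S)\,\sigma_{ab}(S)\ \le\ \sum_S y(i,S)\,\sigma_{ab}(S)\qquad\text{for all distinct } i,a,b.$$

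This linear program has polynomial size, is feasible at $y$, and is bounded below. If $a,b$ are the neighbors of $i$ in $F$, then $\varphi_F(i,S)=\sigma_{ab}(S)$. So every feasible solution satisfies the two inequalities of the lemma.

Suppose the support of an optimal solution contains two crossing teeth. Perform an uncrossing step, and then discard any weight placed on a tooth outside $\mathcal T$. The step preserves the constraints by (6) and (7). Discarding weight also preserves them, because the affected teeth have nonpositive demand. The objective has strictly decreased, a contradiction. ∎

**Lemma 3.6** *Let $x\in\mathrm{SDP}(V)$. For all $\pi\in\mathbb R^E$ and $y\in\mathbb R^{\mathcal T}_{\ge0}$ there is a 2-factor $F$ with*

$$\pi\cdot F+y\cdot\varphi_F\ \ge\ \pi\cdot x+y\cdot r.$$

*For rational data, $F$ can be found in polynomial time.*

**Proof:** Take $\hat y$ from Lemma 3.5, and let $\mathcal L$ be its support. Use Theorem 3.4(b) to find $F$ maximizing $\pi\cdot F+\hat y\cdot\varphi_F$. The maximum is at least the expectation under the distribution of Theorem 3.4(a). Therefore

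$$\pi\cdot F+y\cdot\varphi_F\ \ge\ \pi\cdot F+\hat y\cdot\varphi_F\ \ge\ \pi\cdot x+\hat y\cdot r\ \ge\ \pi\cdot x+y\cdot r. \qquad ∎$$

**Proof of Theorem 3.1:** One inclusion is Lemma 3.3. For the other, let $x\in\mathrm{SDP}(V)$ and consider the polyhedron

$$K=\operatorname{conv}\{(F,\varphi_F): F\text{ a 2-factor}\}-\big(\{0\}\times\mathbb R^{\mathcal T}_{\ge0}\big)\ \subseteq\ \mathbb R^E\times\mathbb R^{\mathcal T}.$$

If $(x,r)\notin K$, then some linear function $(\pi,y)$ is larger at $(x,r)$ than at every point of $K$. It is bounded above on $K$, so $y\ge0$. This contradicts Lemma 3.6.

Hence $(x,r)\in K$, which gives a random 2-factor with mean $x$ that meets all demands in $\mathcal T$. The other demands in $\mathcal A$ are nonpositive. Thus (5) holds, and Lemma 3.2 completes the proof. ∎

Held and Karp [13] express the subtour bound as the best bound obtainable from a cheapest 1-tree with vertex penalties. The simple DP bound is, in the same way, the best bound obtainable from a cheapest 2-factor with laminar tooth penalties.

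**Theorem 3.7** *For every $c\in\mathbb R^E$,*

$$\min_{x\in\mathrm{SDP}(V)}c\cdot x\ =\ \max_{y}\ \min_{F}\ \Big(c\cdot F+\sum_{(i,S)}y(i,S)\,\big(2-(F/i)(S:S')\big)\Big).$$

*Here $F$ ranges over the 2-factors, and $y$ over the nonnegative vectors on teeth with laminar support. For each such $y$, the inner minimum is one weighted 2-factor problem on $O(n^2)$ vertices.*

### 3.3 The Decomposition Algorithm

We make Theorem 3.1 constructive by running the ellipsoid method on a dual system, as Carr and Vempala do for other convex decompositions [3]. The system is

$$y\ge0,\qquad \pi\cdot(F-x)+y\cdot(\varphi_F-r)\le-1\quad\text{for all 2-factors }F, \tag{8}$$

in the variables $(\pi,y)\in\mathbb R^E\times\mathbb R^{\mathcal T}$. The algorithm is given in Figure 1.

> **Decompose**$(x)$
>
> 1. List the set $\mathcal T$ of teeth with positive demand.
> 2. Run the ellipsoid method on (8). Answer each query $(\pi,y)$ with a violated sign constraint if there is one, and otherwise with the constraint of the 2-factor from Lemma 3.6.
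> 3. Let $\mathcal F$ be the set of 2-factors found in step 2.
> 4. Output a vertex of the polytope $\Lambda$ of probability vectors $\lambda$ on $\mathcal F$ that satisfy $\sum_F\lambda_FF=x$, and $\sum_F\lambda_F\varphi_F\ge r$ on $\mathcal T$.

*Figure 1: Decomposition of a point of the simple DP polytope.*

**Theorem 3.8** *Given a rational $x\in\mathrm{SDP}(V)$ with $m$ positive entries, Decompose finds in polynomial time a distribution as in Theorem 3.1 that uses at most $3m-n$ 2-factors.*

The output certifies that no simple DP inequality is violated. It can be checked by computing its mean and solving $n$ ordinary minimum cut problems.

### 3.4 Shortcutting Two Vertices

Levels zero and one can be separated in polynomial time [8, 19]. Unless $\mathrm P=\mathrm{NP}$, no relaxation as strong as level two can.

**Theorem 3.9** *Given $x\in\{0,\frac12,1\}^E$, it is NP-hard to distinguish $x\in\mathrm{STSP}(V)$ from $x\notin\mathrm{SH}_2(V)$. Hence membership is NP-hard for every family of sets $Q(V)$ with $\mathrm{STSP}(V)\subseteq Q(V)\subseteq\mathrm{SH}_2(V)$.*

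The proof is in Section 5. By the argument of Karp and Papadimitriou [14], it follows that Theorem 3.1 has no analogue at level two unless $\mathrm{NP}=\mathrm{coNP}$. Indeed, suppose $\mathrm{SH}_2(V)$ were described by inequalities with short, efficiently checkable derivations, such as DP inequalities. A violated one would then certify nonmembership.

## 4 Proof of Theorem 3.4

We expand $G$ into a multigraph $G_{\mathcal L}$ and extend $x$ to a point $z$ of its 2-factor polytope. The expansion follows the trees of bodies in the witness graph of [8, 16], but replaces each tree edge by two pairs of parallel edges. The difference between the values of two parallel edges records a demand. A different expansion is used in [20] to map subtour points into a matching polytope.

We use Edmonds' theorem in the following form, in which two parallel edges may form a cycle of a 2-factor.

**Theorem 4.1 ([6]; see [21, Chapters 30 and 33])** *A vector $z$ on the edges of a loopless multigraph is a convex combination of 2-factors if and only if $0\le z\le1$, $z(\delta(v))=2$ for every vertex $v$, and*

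$$z(\delta(U)-O)+\sum_{e\in O}(1-z_e)\ \ge\ 1 \tag{9}$$

*for every vertex set $U$ and every $O\subseteq\delta(U)$ of odd size.*

**The multigraph.** Let $\mathcal L_i$ be the family of bodies with root $i$. The *parent* $S^+$ of $S\in\mathcal L_i$ is the smallest member of $\mathcal L_i\cup\{V-i\}$ that properly contains $S$.

The multigraph $G_{\mathcal L}$ has a *top vertex* $v(i,V-i)$ for each $i\in V$, and two vertices $v(i,S)$ and $u(i,S)$ for each $(i,S)\in\mathcal L$. It has the following edges.

- For each $(i,S)\in\mathcal L$, two parallel edges join $u(i,S)$ to $v(i,S^+)$. They form the *upper pair* of the tooth.
- For each $(i,S)\in\mathcal L$, two parallel edges join $u(i,S)$ to $v(i,S)$. They form the *lower pair*.
- Each original edge $ij\in E$ joins $v(i,A)$ to $v(j,B)$. Here $A$ is the smallest member of $\mathcal L_i\cup\{V-i\}$ containing $j$, and $B$ is the smallest member of $\mathcal L_j\cup\{V-j\}$ containing $i$.

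In each pair, call one edge *first* and the other *second*.

**Lemma 4.2** *Let $z$ be a vector on the edges of $G_{\mathcal L}$, and let $w$ be its restriction to $E$. Then $z$ has degree two at every vertex if and only if $w$ satisfies (1) and, for each $(i,S)\in\mathcal L$, the upper pair has total value $w(i:S)$ and the lower pair has total value $2-w(i:S)$.*

**Proof:** Suppose that all degrees are two, and use induction on $|S|$. Apart from the lower pair of $(i,S)$, the edges at $v(i,S)$ are the upper pairs of the children of $S$ and the edges $ij$ with $j\in S$ in no child. By induction their total value is $w(i:S)$. So the lower pair has total $2-w(i:S)$, and the degree of $u(i,S)$ forces the upper pair to have total $w(i:S)$. At the top vertex, the same count gives $w(\delta(i))=2$. Conversely, these counts show that the stated totals give degree two everywhere. ∎

Thus every 2-factor of $G_{\mathcal L}$ restricts to a 2-factor of $G$. The extensions of a 2-factor $F$ of $G$ are obtained by freely choosing $F(i:S)$ edges of each upper pair and $2-F(i:S)$ edges of each lower pair. Moreover, $F$ splits $(i,S)$ precisely when exactly one edge of the upper pair is used.

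**Proof of part (b):** Give the original edges the weights $\pi$, and give the lower pairs weight zero. In the upper pair of $(i,S)$, give the first edge weight $y(i,S)$ and the second edge weight $-y(i,S)$. Since $y\ge0$, the heaviest extension of $F$ has weight $\pi\cdot F+y\cdot\varphi_F$. ∎

**The fractional point.** Let $x\in\mathrm{SDP}(V)$. For $(i,S)\in\mathcal L$, put

$$\beta(i,S)=\max\{0,r(i,S)\},\qquad\text{so that}\qquad 1-\beta(i,S)=\min\{1,s(i,S)\}.$$

The subtour constraint for $S$ says that $x(i:S)+x(S:S')\ge2$, and similarly for $S'$. Hence

$$0\le\beta(i,S)\le\min\{x(i:S),\,x(i:S')\},\qquad x(i:S)+x(i:S')=2. \tag{10}$$

Define the *side* of the upper pair to be $S$, and the side of the lower pair to be $S'$. Let $z$ agree with $x$ on $E$. On a pair of $(i,S)$ with side $B$, set

$$z_{\rm first}=\frac{x(i:B)+\beta(i,S)}2,\qquad z_{\rm second}=\frac{x(i:B)-\beta(i,S)}2.$$

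By (10) we have $0\le z\le1$. By Lemma 4.2, $z$ has degree two everywhere.

**Lemma 4.3** *The vector $z$ satisfies (9).*

**Proof:** Fix $U$ and $O$. The cut $\delta(U)$ consists of original edges and whole pairs, which we call *items*. To each item we assign either a tooth or a *paid set* of edges of $G$, according to the table below. In the last three rows, $i$ is the root, $B$ is the side of the pair, and $\beta$ is the value for its tooth.

| Item | Edges in $O$ | Contribution to the left side of (9) | Assigned object |
|---|---|---|---|
| edge $ij$ | 0 | $x_{ij}$ | paid set $\{ij\}$ |
| edge $ij$ | 1 | $1-x_{ij}=s(i,\{j\})$ | tooth $(i,\{j\})$ |
| pair | 0 | $x(i:B)$ | paid set $E(i:B)$ |
| pair | 1 | $1-\beta$ or $1+\beta$ | tooth $(i,B)$ |
| pair | 2 | $2-x(i:B)=x(i:B')$ | paid set $E(i:B')$ |

Since $|O|$ is odd, the number of assigned teeth is odd. An item assigned a paid set contributes the $x$-weight of that set. An item assigned a tooth of slack $s$ contributes at least $\min\{1,s\}$. If some assigned tooth has slack at least one, then (9) holds. So we may assume that each such item contributes at least the slack of its tooth.

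It remains to find a handle. Let $H_0$ be the set of $i\in V$ whose top vertex lies in $U$. For $ij\in E$, consider a path in $G_{\mathcal L}$ that descends from the top vertex of $i$, traverses the edge $ij$, and ascends to the top vertex of $j$. Besides $ij$, it uses one edge from each of the two pairs of every tooth $(k,S)\in\mathcal L$ with $ij\in E(k:S)$. It crosses $\delta(U)$ an odd number of times exactly when $ij\in\delta(H_0)$. Therefore

$$\delta(H_0)=\big(\delta(U)\cap E\big)\ \triangle\ \mathop{\triangle}_{P}E(k_P:S_P), \tag{11}$$

where $P$ ranges over the pairs in $\delta(U)$, and $(k_P,S_P)$ is the tooth of $\mathcal L$ to which $P$ belongs.

Let $Z$ be the symmetric difference of all paid sets and of the sets $E(i:B)$ of all assigned teeth $(i,B)$. Then $Z$ arises from the right side of (11) by replacing some sets $E(k:S)$ with

$$E(k:S')=E(k:S)\,\triangle\,\delta(k).$$

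Cuts are closed under symmetric difference, so $Z=\delta(H)$ for some $H\subseteq V$.

Apply (4) to $H$ and the assigned teeth. The set $D$ is then the symmetric difference of the paid sets, so $x(D)$ is at most their total weight. Thus the left side of (9) is at least the left side of (4), which is at least one. ∎

**Proof of part (a):** By Theorem 4.1, $z$ is the mean of a random 2-factor of $G_{\mathcal L}$. Its restriction $F$ to $E$ is a random 2-factor of $G$ with mean $x$. If the first edge of the upper pair of $(i,S)$ is used and the second is not, then $F$ splits $(i,S)$. This event has probability at least

$$z_{\rm first}-z_{\rm second}=\beta(i,S)\ge r(i,S). \qquad ∎$$

## 5 Proof of Theorem 3.9

We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [17]. An instance is a nonempty family of triples. It is *colorable* if its elements can be colored red and blue so that no triple is monochromatic. We may assume that every element lies in a triple.

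We first build a weighted multigraph $M$ from boxes, each with its own entry $g$ and exit $h$.

- The box of an element $j$ has vertices $g,h$, joined by two parallel edges $p_j,q_j$.
- The box of a triple has vertices $g,h,0,1,2,3$. Its edges are the six edges on $\{0,1,2,3\}$ together with $g0,g1,h2,h3$. The edges $01,02,03$ are assigned to the three elements of the triple.

All edges inside boxes have weight $\frac12$. Arrange the boxes in a ring, and join the exit of each box to the entry of the next by an edge of weight 1.

For each occurrence of an element $j$ in a triple, we link $p_j$ to the edge assigned to that occurrence. Subdivide $p_j$ with two new consecutive vertices $a,b$, subdivide the assigned edge with two new vertices $a',b'$, and add *rungs* $aa'$ and $bb'$ of weight 1. The pairs $a,b$ for different occurrences follow one another along $p_j$. All pieces of subdivided edges have weight $\frac12$.

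We call $\{a,b,a',b'\}$ a *square*, and $ab,a'b'$ its *middle edges*. The other pieces of subdivided edges are *outer edges*. The square is a short form of the exclusive-or gadget of [10]. Three-rung ladders with the same weights are used in [7].

The resulting graph is simple and has linear size. Let $V$ be its vertex set, and let $x$ be its weight vector, extended by zero to the complete graph.

**Lemma 5.1** *If the instance is colorable, then $x$ is the average of two tours.*

**Proof:** Give $p_j$ the color of $j$. Give the opposite color to $q_j$ and to all edges assigned to $j$. In the box of a triple, one of $01,02,03$ differs in color from the other two. The table below extends this coloring to a partition of the box into two Hamiltonian paths from $g$ to $h$.

| Edge of the minority color | Path of that color | Path of the other color |
|---|---|---|
| $01$ | $g,0,1,2,3,h$ | $g,1,3,0,2,h$ |
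| $02$ | $g,0,2,1,3,h$ | $g,1,0,3,2,h$ |
| $03$ | $g,0,3,1,2,h$ | $g,1,0,2,3,h$ |

Adding the edges between boxes to both colors gives a red tour and a blue tour of $M$.

At each square, one of the two linked edges of $M$ is red and the other is blue. Let the tour that follows $p_j$ pass through the square along $a,a',b',b$, and let the other tour pass along $a',a,b,b'$. Both then visit every vertex of $V$ once. Each edge of weight 1 lies in both tours, and each edge of weight $\frac12$ lies in exactly one. ∎

**Lemma 5.2** *If $x\in\mathrm{SH}_2(V)$, then the instance is colorable.*

**Proof:** Let $F$ be a random 2-factor witnessing $x\in\mathrm{SH}_2(V)$. With probability one, it contains all edges of weight 1 and no edge of weight 0.

Fix a square. The multiplicity of $bb'$ in $F/\{a,a'\}$ is at least one, and it is two if $F$ contains both middle edges. Its mean is at most one, because $\mathbb E[F/\{a,a'\}]$ lies in a subtour polytope. Hence $F$ contains at most one middle edge, with probability one. The expected number of middle edges is one, so $F$ contains exactly one.

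Now fix an outcome $F$ of positive probability. Since the rungs lie in $F$, the outer edges at $a$ and $b$ are both in $F$ if $ab\notin F$, and neither is in $F$ if $ab\in F$. The same holds for $a'$ and $b'$. So for each subdivided edge of $M$, either all or none of its outer edges lie in $F$. Call it *used* in the first case. At each square, exactly one of the two linked edges is used.

Color $j$ red if $p_j$ is used, and blue otherwise. In the box of a triple, vertex $0$ has degree two in $F$, and its only edge in $M$ besides $01,02,03$ is $g0$. Thus one or two of $01,02,03$ are used, and the triple is not monochromatic. ∎

Lemmas 5.1 and 5.2 prove Theorem 3.9.

## Appendix

**Proof of Theorem 3.7:** By Theorem 3.1 and Lemma 3.2, the left side is the minimum of $\sum_F\lambda_F\,c\cdot F$ over probability vectors $\lambda$ on the 2-factors, subject to

$$\sum_F\lambda_F\,(F/i)(S:S')\ge2\qquad\forall (i,S)\in\mathcal A.$$

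This linear program is feasible, since any tour gives a solution. Linear programming duality yields the stated formula with $y$ ranging over all of $\mathbb R^{\mathcal A}_{\ge0}$, and the maximum is attained. Allowing teeth outside $\mathcal A$ only duplicates constraints.

Fix an optimal $y$. The set of optimal vectors with the same coordinate sum is compact. Summing (6) over the edges of $F/i$ shows that an uncrossing step does not decrease the expression in parentheses, for any $F$. The step also preserves the coordinate sum. So this compact set is closed under uncrossing steps, and it contains a vector with laminar support.

Finally, the expression in parentheses equals

$$2\sum_{(i,S)} y(i,S)-\big(\pi\cdot F+y\cdot\varphi_F\big),\qquad\text{where}\quad \pi_e=-c_e+\sum_{(i,S):\,e\in E(S:S')}y(i,S).$$

Theorem 3.4(b) therefore applies to the inner minimum. ∎

**Proof of Theorem 3.8:** We first establish correctness and the running time. By Lemma 3.6, system (8) is infeasible, and step 2 answers each query with a violated constraint in polynomial time. Each constraint has encoding length polynomial in that of $x$.

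Given such a length bound and a separation oracle, the ellipsoid method decides in oracle-polynomial time whether a polyhedron is empty [11, Section 6.4]. The same run is valid for the subsystem consisting of $y\ge0$ and the constraints of $\mathcal F$, so that subsystem is infeasible too. By Farkas' lemma, there is a probability vector $\lambda$ on $\mathcal F$ with

$$\sum_F\lambda_F(F-x)=0,\qquad \sum_F\lambda_F(\varphi_F-r)\ge0\ \text{ on }\mathcal T.$$

Thus $\Lambda$ is nonempty, and a vertex of it can be found in polynomial time. Every point of $\Lambda$ satisfies (5), so by Lemma 3.2 it is a distribution as in Theorem 3.1.

It remains to bound the support $\mathcal F_0$ of a vertex $\lambda$. Call a tooth of $\mathcal A$ *tight* if (5) holds with equality under $\lambda$. In $\mathbb R^{\mathcal F_0}$, consider the *edge vectors* $(F_e)_{F\in\mathcal F_0}$ for $e\in E$, and the *tooth vectors*

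$$\Phi(i,S)=(\varphi_F(i,S))_{F\in\mathcal F_0}$$

of the tight teeth. Only $m$ edge vectors are nonzero. The all-ones vector is half the sum of the edge vectors at any one vertex. Since $\lambda$ is a vertex of $\Lambda$, the edge vectors and tooth vectors therefore span $\mathbb R^{\mathcal F_0}$.

Fix a root $i$ and omit it from the notation. If $S$ and $T$ are tight and cross, then (6), (5) and (7) give

$$\begin{aligned}
r(S)+r(T)&=\lambda\cdot\big(\Phi(S)+\Phi(T)\big)\\
&\ge\lambda\cdot\big(\Phi(S\cap T)+\Phi(S\cup T)\big)\\
&\ge r(S\cap T)+r(S\cup T)\ \ge\ r(S)+r(T).
\end{aligned}$$

Equality holds throughout. So $S\cap T$ and $S\cup T$ are tight, and because $\lambda$ is positive on $\mathcal F_0$,

$$\Phi(S)+\Phi(T)=\Phi(S\cap T)+\Phi(S\cup T).$$

Consequently, an uncrossing step on a nonnegative combination of these tooth vectors preserves both its value and the sum of its coefficients. By the compactness argument of Section 3.2, every such combination equals one with laminar support. The cone generated by the tooth vectors with root $i$ is thus a finite union of cones generated by laminar subfamilies. One of these cones has the same dimension as the union, so one laminar subfamily spans all tooth vectors with root $i$.

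Let $N_i$ be the set of neighbors of $i$ in the support graph. The vector $\Phi(S)$ depends only on $S\cap N_i$. It is zero if this set is empty, and it is an edge vector if the set has one element. A laminar family on $N_i$ has at most $|N_i|-1$ members of size at least two. Summing over all roots,

$$|\mathcal F_0|\ \le\ m+\sum_{i\in V}(|N_i|-1)\ =\ 3m-n. \qquad ∎$$
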